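\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\var}{\operatorname{var}}

\title{A Short Proof of the Minimax Rate for\\ High-dimensional Differential Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Zhang proved that adaptive thresholding estimates a sparse difference of two correlation matrices at the optimal rate under the spectral, matrix $\ell_1$ and Frobenius norms. We give a short, self-contained proof of their risk bounds. The error in each entry is controlled by one scalar statistic, and the tail of that statistic is bounded by one application of Chernoff's method. The proof needs fewer assumptions than the original: the thresholding constant need only exceed $\sqrt6$ instead of $4$, and hard thresholding is included. An elementary proof of the matching lower bounds is also given, using one family of Gaussian distributions for all three norms.
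\end{abstract}

\section{Introduction}\label{sec.intro}

In genomics, a disease may alter the way genes vary together even when it leaves their average expression unchanged \citep{Fuente}. This leads to the following statistical problem. Independent samples of sizes $n_1$ and $n_2$ are drawn from two $p$-dimensional populations with correlation matrices $\R_1$ and $\R_2$, and one wants to estimate $\D=\R_1-\R_2$. The dimension may far exceed the sample sizes. Only the difference $\D$ is assumed to be sparse.

For a single sparse covariance matrix, thresholding was analyzed by \cite{BL} and \cite{RLZ}. \cite{CL} let the threshold depend on the estimated variance of each entry, and \cite{CZ} determined the minimax rates. \cite{CaiZhang} carried adaptive thresholding over to the two-sample correlation problem. Their main result, Theorem 3.1 of that paper, bounds the mean squared error of the estimator under three matrix norms.

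Their proof is the only one we know. It rests on three concentration inequalities. Two are taken from \cite{CL}: a moderate deviation bound for studentized sample covariances, and a deviation bound for the estimated variances of those covariances. The third is an exponential bound for the unstudentized covariances. The matrix loss is then estimated separately on three events. On the first, an implicit inequality is solved in order to replace the population correlation by the sample correlation in the threshold. On the second, the loss is integrated against the exponential bound.

In this paper we replace that argument by three observations.
\begin{enumerate}
\item The $(i,j)$ entry of the estimator depends only on the sample moments of order at most four of the $i$th and $j$th variables. Let $T$ be the largest standardized error among these moments, capped at a multiple of $n^{1/6}$, where $n=\min(n_1,n_2)$. Then $P(T>x)\le Ce^{-x^2/2}$. This is the only concentration inequality needed, and it concerns ordinary sample means.
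\item An exact identity writes the error of a sample correlation as a sum of two terms that match the two terms of the threshold. It has no denominator, and it already contains the sample correlation in the place where the threshold does.
\item When $T$ reaches its cap, $T^3/\sqrt n$ is a constant, so it dominates the error trivially. Hence a single entrywise inequality, \eqref{eq:entry} below, holds on the whole sample space. The three risk bounds follow by summing it.
\end{enumerate}

Several ingredients are standard. The tail bound uses the classical truncation method for sums without exponential moments; see \cite{Nagaev} and \cite{BMP}. Comparing a thresholding error with the smaller of the signal and the noise level goes back to \cite{DJ}. Splitting the error matrix into such a part and a rarely nonzero remainder follows \citet[Section 4]{CZ}. Our contribution to the upper bound is the reduction to the one statistic $T$ and the resulting inequality.

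\cite{CaiZhang} obtain their lower bound by quoting \cite{CZ}, whose spectral norm argument combines the methods of Le Cam and Assouad. In the two-sample problem this can be avoided, because $\R_1$ and $\R_2$ are unrestricted. We hide a permutation among weakly correlated Gaussian variables and repeat each variable many times. Repeated coordinates were used by \cite{FRW} in a lower bound for a quadratic functional. The hidden permutation model is that of Gaussian database alignment \citep{DCK}, and counting nearby permutations is a usual way to rule out partial recovery \citep{HM}. For one sample, a short lower bound under the $\ell_1$ norm was given by \cite{RT}.

Section \ref{sec.procedure} recalls the estimator, and Section \ref{sec.theory} states the upper and lower bounds. Section \ref{sec.related} records two further consequences of the method. The proofs, which use no result from the papers above, are in the Appendix.

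\section{The Adaptive Thresholding Estimator}\label{sec.procedure}

For $t=1,2$ we observe $n_t$ independent copies of a vector $\X^{(t)}=(X_1^{(t)},\dots,X_p^{(t)})$ with correlation matrix $\R_t=(r_{ijt})$, where $p\ge2$. A bar denotes an average over the $t$th sample, and we omit the superscript $(t)$ when the sample is clear. Put
\[
\hat\sigma_{ijt}=\overline{(X_i-\bar X_i)(X_j-\bar X_j)},\qquad
\hat\theta_{ijt}=\overline{\big\{(X_i-\bar X_i)(X_j-\bar X_j)-\hat\sigma_{ijt}\big\}^2},
\]
\[
\hat r_{ijt}=\frac{\hat\sigma_{ijt}}{(\hat\sigma_{iit}\hat\sigma_{jjt})^{1/2}},\qquad
\hat\xi_{ijt}=\frac{\hat\theta_{ijt}}{\hat\sigma_{iit}\hat\sigma_{jjt}},
\]
with the ratios set to zero if a sample variance vanishes. Given a constant $\tau>0$, the thresholds of \cite{CaiZhang} are $\lambda_{ij}=\lambda_{ij1}+\lambda_{ij2}$, where
\begin{equation}\label{eq:lambda}
\lambda_{ijt}=\tau\Big(\frac{\log p}{n_t}\Big)^{1/2}
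\Big\{\hat\xi_{ijt}^{1/2}+\frac{|\hat r_{ijt}|}{2}\big(\hat\xi_{iit}^{1/2}+\hat\xi_{jjt}^{1/2}\big)\Big\}.
\end{equation}
Their estimator of $\D=(d_{ij})$ is the symmetric matrix $\hat\D^\ast$ with entries
\[
\hat d_{ij}^\ast=s_{\lambda_{ij}}(\hat r_{ij1}-\hat r_{ij2}).
\]
Of the thresholding rule we require only that
\begin{equation}\label{eq:rule}
s_\lambda(z)=0\ \text{ if } |z|\le\lambda,\qquad\qquad |s_\lambda(z)-z|\le\lambda\ \text{ for all } z.
\end{equation}
These are Conditions (C2) and (C3) of \cite{CaiZhang}. Their Condition (C1) will not be used, so the hard rule $z1\{|z|>\lambda\}$ is allowed along with the soft and adaptive lasso rules. Note that \eqref{eq:rule} implies $|s_\lambda(z)|\le2|z|$. Consequently,
\begin{equation}\label{eq:trivial}
|\hat d^\ast_{ij}-d_{ij}|\le 6 \quad\text{always.}
\end{equation}

\section{Theoretical Properties}\label{sec.theory}

Let $Y_i^{(t)}$ be $X_i^{(t)}$ standardized to mean zero and variance one. As in \cite{CaiZhang}, we assume that there are constants $K,\eta,\nu_0>0$ such that, for all $i,j,t$,
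\begin{equation}\label{eq:moments}
E\exp\{\eta (Y_i^{(t)})^2\}\le K,\qquad \xi_{ijt}:=\var\big(Y_i^{(t)}Y_j^{(t)}\big)\ge\nu_0 .
\end{equation}
Every Gaussian population satisfies this with $K=\sqrt2$, $\eta=1/4$ and $\nu_0=1$. For $0\le q<1$, let $\mathcal G_q(s_0)$ be the set of pairs $(\R_1,\R_2)$ of correlation matrices, possibly singular, such that
\[
\max_i\sum_j|d_{ij}|^q\le s_0,
\]
where $0^0=0$ and $s_0$ may depend on $p$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\ell_1}$ for the largest absolute column sum and $\|\cdot\|_F$ for the Frobenius norm. Finally, set
\[
n=\min(n_1,n_2),\qquad \delta=\Big(\frac{\log p}{n_1}+\frac{\log p}{n_2}\Big)^{1/2}.
\]

\begin{theorem}[Upper bound]\label{th:upper}
Assume \eqref{eq:rule} and \eqref{eq:moments}, and let $\tau>\sqrt6$. There are constants $c_0,C>0$, depending only on $K,\eta,\nu_0,\tau$, such that if $\log p\le c_0n^{1/3}$ and $(\R_1,\R_2)\in\mathcal G_q(s_0)$, then
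\begin{align}
E\|\hat\D^\ast-\D\|^2\le E\|\hat\D^\ast-\D\|_{\ell_1}^2&\le C\big(s_0^2\,\delta^{2-2q}+n^{-1}\big),\label{eq:up1}\\
E\|\hat\D^\ast-\D\|_F^2&\le C\big(p\,s_0\,\delta^{2-q}+n^{-1}\big).\label{eq:up2}
\end{align}
\end{theorem}

\begin{remark}{\rm
Theorem 3.1 of \cite{CaiZhang} assumes $\tau>4$, Condition (C1) and $\log p=o(n^{1/3})$. It gives the bound $C(s_0^2+1)\delta^{2-2q}$ in place of \eqref{eq:up1}, and $Cp(s_0+1)\delta^{2-q}$ in place of \eqref{eq:up2}. Theorem \ref{th:upper} contains it. Indeed, $n^{-1}\le2\delta^2$, and along any such sequence $\log p\le c_0n^{1/3}$ and $\delta\le1$ hold with finitely many exceptions, which \eqref{eq:trivial} covers.
}\end{remark}

The next theorem shows that the leading terms of \eqref{eq:up1} and \eqref{eq:up2} cannot be improved. In its range we have $n^{-1}\le 2\delta^2\le 2s_0^2\delta^{2-2q}$ and $\delta^2\le s_0\delta^{2-q}$, so the two theorems together determine the minimax rates whenever both apply.

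\begin{theorem}[Lower bound]\label{th:lower}
Let $0<\beta<1$. Suppose that $p^{\beta/2}\ge32e$, $\delta\le1$ and $1\le s_0\delta^{-q}\le p^{1-\beta}$. For every estimator $\hat\D$ there are Gaussian populations with $(\R_1,\R_2)\in\mathcal G_q(s_0)$ under which
\[
\min\big\{E\|\hat\D-\D\|^2,\ E\|\hat\D-\D\|_{\ell_1}^2\big\}\ge c\,s_0^2\,\delta^{2-2q},\qquad
E\|\hat\D-\D\|_F^2\ge c\,p\,s_0\,\delta^{2-q},
\]
where $c=\beta/1024$.
\end{theorem}

\begin{remark}{\rm
Theorem 3.2 of \cite{CaiZhang} states these lower bounds when $\log p=o(n)$ and $s_0\le M_0n^{(1-q)/2}(\log p)^{-(3-q)/2}$ for a constant $M_0$. The second condition gives $s_0\delta^{-q}\le M_0n^{1/2}(\log p)^{-3/2}$. So for large $n$ their range is covered by Theorem \ref{th:lower} with $\beta=1/2$, provided that $p\ge n$ and $s_0\ge\delta^q$.

These two provisos are not in their statement, although \cite{CZ}, on which it relies, assume $p>n$. Some such restrictions are necessary. If $q=0$ and $s_0<1$, then $\D=0$. If $q=0$, $p$ is fixed and $s_0\to\infty$, then Theorem \ref{th:upper} with $p$ in place of $s_0$ gives risk $O(1/n)=o(s_0^2/n)$.
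}\end{remark}

\section{Related Problems}\label{sec.related}

\subsection{Smaller Thresholding Constants}

The value $\sqrt6$ is needed in our proof only for the $\ell_1$ norm.

\begin{proposition}\label{pr:tau}
In Theorem \ref{th:upper}, the spectral norm bound and \eqref{eq:up2} remain true for $\tau>2$. For $\tau>\sqrt2$, the bound \eqref{eq:up2} holds with $p/n$ in place of $n^{-1}$.
\end{proposition}

\subsection{A Single Sparse Correlation Matrix}

Given one sample of size $n$ with correlation matrix $\R=(r_{ij})$, let $\hat\R^\ast$ have entries $s_{\lambda_{ij1}}(\hat r_{ij1})$, and put $\delta=(\log p/n)^{1/2}$. The following result contains the upper bounds of \citet[Proposition 6.1]{CaiZhang}, where $\tau>6$ is assumed.

\begin{proposition}\label{pr:single}
Assume \eqref{eq:rule}, \eqref{eq:moments} and $\max_i\sum_{j\ne i}|r_{ij}|^q\le s_0$. If $\tau>\sqrt6$ and $\log p\le c_0n^{1/3}$, then
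\[
E\|\hat\R^\ast-\R\|^2\le E\|\hat\R^\ast-\R\|_{\ell_1}^2\le C(s_0^2\delta^{2-2q}+\delta^2),\qquad
E\|\hat\R^\ast-\R\|_F^2\le Cp(s_0\delta^{2-q}+\delta^2),
\]
with $c_0$ and $C$ depending only on $K,\eta,\nu_0,\tau$.
\end{proposition}

Our lower bound does not transfer to this problem, since its construction uses large correlations that cancel in $\R_1-\R_2$. For the one-sample lower bound we refer to \cite{CZ}.

\begin{thebibliography}{99}

\bibitem[Bakhshizadeh et~al.(2023)]{BMP}
Bakhshizadeh, M., Maleki, A. and de la Pe\~na, V. H. (2023). Sharp concentration results for heavy-tailed distributions. \emph{Information and Inference} 12. arXiv:2003.13819.

\bibitem[Bickel and Levina(2008)]{BL}
Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.

\bibitem[Cai and Liu(2011)]{CL}
Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 672--684.

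\bibitem[Cai and Zhang(2016)]{CaiZhang}
Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. \emph{J. Multivariate Anal.} 143, 107--126. Results are numbered as in arXiv:1408.5907.

\bibitem[Cai and Zhou(2012)]{CZ}
Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.

\bibitem[Dai et~al.(2019)]{DCK}
Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. arXiv:1903.01422.

\bibitem[de~la Fuente(2010)]{Fuente}
de la Fuente, A. (2010). From `differential expression' to `differential networking': identification of dysfunctional regulatory networks in diseases. \emph{Trends in Genetics} 26, 326--333.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

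\bibitem[Fan et~al.(2015)]{FRW}
Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. \emph{Ann. Statist.} 43, 2706--2737.

\bibitem[Hall and Massouli\'e(2020)]{HM}
Hall, G. and Massouli\'e, L. (2020). Partial recovery in the graph alignment problem. arXiv:2007.00533.

\bibitem[Nagaev(1979)]{Nagaev}
Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

\bibitem[Rigollet and Tsybakov(2012)]{RT}
Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

\bibitem[Rothman et~al.(2009)]{RLZ}
Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{J. Amer. Statist. Assoc.} 104, 177--186.

\end{thebibliography}

\section*{Appendix: Proofs}

Constants written $C$ or implied by $O(\cdot)$ depend only on $K,\eta,\nu_0,\tau$, except in Lemma \ref{lm:tail}, where they depend only on $\kappa$ and $B$.

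\medskip
\noindent{\bf Proof of Theorem \ref{th:upper}.}
Shifting a coordinate or multiplying it by a positive constant does not change $\hat r_{ijt}$ or $\hat\xi_{ijt}$, so we may take $X_i^{(t)}=Y_i^{(t)}$. Choose $a,b$ with $\sqrt6<a<b<\tau$; if $\tau>4$, one can take $a=3$ and $b=4$. In the first two steps we fix $(i,j)$ and write
\[
z=\hat r_{ij1}-\hat r_{ij2},\qquad d=d_{ij},\qquad \lambda=\lambda_{ij}.
\]
The two lemmas below are proved after the theorem.

\medskip
\noindent{\it Step 1: the statistic $T$.}

\begin{lemma}\label{lm:tail}
Let $Z_1,\dots,Z_m$ be independent copies of $Z$, where $EZ=0$, $EZ^2\le1$ and $E\exp(2\kappa|Z|^{1/2})\le B$ for some $0<\kappa\le1$. Then
\[
P\big(|Z_1+\dots+Z_m|>x\sqrt m\big)\le Ce^{-x^2/2}\qquad\text{for } 0\le x\le\kappa m^{1/6}.
\]
\end{lemma}

In each of the two populations, consider the 14 monomials $M$ in $(Y_i,Y_j)$ of degree one to four. Since $|M|^{1/2}\le1+Y_i^2+Y_j^2$, condition \eqref{eq:moments} and the Cauchy--Schwarz inequality give $E\exp(\eta|M|^{1/2}/2)\le e^{\eta/2}K$. In particular, $EM$ and
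\[
v_M=\max(\var M,\nu_0)^{1/2}
\]
are bounded. Moreover, $Z=(M-EM)/v_M$ satisfies the hypotheses of Lemma \ref{lm:tail} with $\kappa=\min(1,\eta\nu_0^{1/4}/4)$ and a constant $B$. Define
\[
T=\min\Big\{\kappa n^{1/6},\ \max_{t,M}\frac{\sqrt{n_t}\,|\overline M-EM|}{v_M}\Big\}.
\]
By the lemma and a union bound over these 28 terms,
\begin{equation}\label{eq:T}
P(T>x)\le Ce^{-x^2/2}\qquad\text{for all } x\ge0 .
\end{equation}

\noindent{\it Step 2: an entrywise inequality.}
The following lemma is deterministic.

\begin{lemma}\label{lm:det}
There is a constant $n_0$ such that if $n\ge n_0$ and $T<\kappa n^{1/6}$, then
\[
\lambda\le C\delta\qquad\text{and}\qquad |z-d|\le\frac{\lambda T}{b\sqrt{\log p}} .
\]
\end{lemma}

Take $c_0$ so small that $\log2\le\log p\le c_0n^{1/3}$ forces both $n\ge n_0$ and $a\sqrt{\log p}<\kappa n^{1/6}$. We claim that, for every outcome,
\begin{equation}\label{eq:entry}
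|\hat d^\ast_{ij}-d_{ij}|\le C\min(|d_{ij}|,\delta)+w_{ij},\qquad
w_{ij}=\frac{C\,T^3}{\sqrt n}\,1\big\{T>a\sqrt{\log p}\big\}.
\end{equation}
Recall from \eqref{eq:rule} that the error is at most $\lambda+|z-d|$.
\begin{itemize}
\item Suppose $T\le a\sqrt{\log p}$. Then $|z-d|\le(a/b)\lambda$, so the error is at most $2\lambda\le C\delta$. If $|d|\le(1-a/b)\lambda$, then $|z|\le\lambda$, so $\hat d_{ij}^\ast=0$ and the error equals $|d|$. Otherwise $2\lambda\le C|d|$.
\item Suppose $a\sqrt{\log p}<T<\kappa n^{1/6}$. The error is at most $2\lambda T/(a\sqrt{\log p})\le CT/\sqrt n$, and $T\le CT^3$ because $T>a\sqrt{\log 2}$.
\item Suppose $T=\kappa n^{1/6}$. By \eqref{eq:trivial}, the error is at most $6=6\kappa^{-3}T^3/\sqrt n$.
\end{itemize}
This proves \eqref{eq:entry}. The indicator in $w_{ij}$ is at most $p^{-3}\exp(3T^2/a^2)$. Since $3/a^2<1/2$, the tail bound \eqref{eq:T} yields
\begin{equation}\label{eq:w}
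Ew_{ij}^2\le\frac{C}{np^3}\,E\big\{T^6\exp(3T^2/a^2)\big\}\le\frac{C}{np^3}.
\end{equation}

\noindent{\it Step 3: summation.}
Let $\W=(w_{ij})$. We have $\min(|d|,\delta)\le|d|^q\delta^{1-q}$ and $\min(|d|,\delta)^2\le|d|^q\delta^{2-q}$. Summing \eqref{eq:entry} and using $\|\W\|_{\ell_1}^2\le p\|\W\|_F^2$ gives
\[
\|\hat\D^\ast-\D\|_{\ell_1}^2\le Cs_0^2\delta^{2-2q}+2p\|\W\|_F^2,\qquad
\|\hat\D^\ast-\D\|_F^2\le Cps_0\delta^{2-q}+2\|\W\|_F^2 .
\]
By \eqref{eq:w}, $p\,E\|\W\|_F^2\le C/n$. As $\|\cdot\|\le\|\cdot\|_{\ell_1}$ on symmetric matrices, \eqref{eq:up1} and \eqref{eq:up2} follow.\quad$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{lm:tail}.}
Put $u=x/\sqrt m$ and $L=m^{2/3}$, so that $uL^{1/2}\le\kappa$ and $u^3\le1/m$. On $\{Z\le L\}$ we have $(uZ)_+\le\kappa|Z|^{1/2}$. By Taylor's formula, $e^y\le(1+y+y^2/2)+|y|^3e^{y_+}$, and the term in parentheses is positive. Hence
\[
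E\big[e^{uZ}1\{Z\le L\}\big]\le1+\frac{u^2}2+u^3E\big[|Z|^3e^{\kappa|Z|^{1/2}}\big]\le\exp\Big(\frac{u^2}2+\frac Cm\Big).
\]
Markov's inequality now gives
\begin{align*}
P\big(Z_1+\dots+Z_m>x\sqrt m\big)&\le mP(Z>L)+e^{-x^2}\big(E[e^{uZ}1\{Z\le L\}]\big)^m\\
&\le mBe^{-2\kappa m^{1/3}}+Ce^{-x^2/2}.
\end{align*}
The first term is at most $Ce^{-\kappa m^{1/3}}\le Ce^{-x^2/2}$. The same bound applies to $-Z$.\quad$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{lm:det}.}
Fix a sample $t$, drop that index except in $n_t$ and $\lambda_{ijt}$, and let $k,l\in\{i,j\}$. Since $T$ is below its cap, each of the 14 monomials satisfies
\begin{equation}\label{eq:mom}
|\overline M-EM|\le v_MT/\sqrt{n_t}=O(n^{-1/3}).
\end{equation}
Expanding the products shows that $\hat\sigma_{kl}$ and $\hat\theta_{kl}$ are fixed polynomials in the sample moments $\overline M$. At the population moments $EM$, which are bounded, these polynomials take the values $r_{kl}$ and $\xi_{kl}$. Thus $\hat\sigma_{kl}=r_{kl}+O(n^{-1/3})$ and $\hat\theta_{kl}=\xi_{kl}+O(n^{-1/3})$. Because $r_{kk}=1$ and $\nu_0\le\xi_{kl}\le C$, it follows for large $n$ that
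\[
\hat\xi_{kl}=\{1+O(n^{-1/3})\}\,\xi_{kl}.
\]
Together with $|\hat r_{ij}|\le1$, this proves $\lambda\le C\delta$.

Next, $\hat\sigma_{kl}=\overline{Y_kY_l}-\bar Y_k\bar Y_l$. By \eqref{eq:moments}, $v_M=\xi_{kl}^{1/2}$ for $M=Y_kY_l$. Applying \eqref{eq:mom} to $Y_kY_l$, $Y_k$ and $Y_l$ gives
\begin{equation}\label{eq:sigma}
|\hat\sigma_{kl}-r_{kl}|\le\big\{\xi_{kl}^{1/2}+O(n^{-1/3})\big\}\frac{T}{\sqrt{n_t}}
=\{1+O(n^{-1/3})\}\,\hat\xi_{kl}^{1/2}\frac{T}{\sqrt{n_t}} .
\end{equation}
Now use the identity
\[
\hat r_{ij}-r_{ij}=(\hat\sigma_{ij}-r_{ij})-\hat r_{ij}\big\{(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}-1\big\}.
\]
On the segment from $(1,1)$ to $(\hat\sigma_{ii},\hat\sigma_{jj})$, both partial derivatives of $(xy)^{1/2}$ are $1/2+O(n^{-1/3})$. The mean value theorem, \eqref{eq:sigma} and \eqref{eq:lambda} therefore give
\begin{align*}
|\hat r_{ij}-r_{ij}|&\le\{1+O(n^{-1/3})\}\frac{T}{\sqrt{n_t}}
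\Big\{\hat\xi_{ij}^{1/2}+\frac{|\hat r_{ij}|}{2}\big(\hat\xi_{ii}^{1/2}+\hat\xi_{jj}^{1/2}\big)\Big\}\\
&=\{1+O(n^{-1/3})\}\frac{\lambda_{ijt}T}{\tau\sqrt{\log p}} .
\end{align*}
For $n\ge n_0$ the factor $1+O(n^{-1/3})$ is at most $\tau/b$. Adding the bounds for $t=1$ and $t=2$ finishes the proof.\quad$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th:lower}.}
By symmetry, suppose that $n_1=n$. Set
\[
k=\lfloor s_0\delta^{-q}\rfloor,\qquad m=\lfloor p/(2k)\rfloor,\qquad h=\lceil m/2\rceil,\qquad \varepsilon=\sqrt\beta\,\delta/4 .
\]
The assumptions give $k\ge s_0\delta^{-q}/2$, $m\ge p/(4k)$, $h\ge p^\beta/8$, $\varepsilon\le 1/4$ and $n\varepsilon^2\le\beta(\log p)/8$.

\medskip
\noindent{\it Step 1: the populations.}
For a permutation $\pi$ of $\{1,\dots,m\}$, let $(U_{\pi(j)},V_j)$, $1\le j\le m$, be independent pairs of standard normal variables with correlation $\varepsilon$. Form $\X^{(1)}$ by listing each of $U_1,\dots,U_m,V_1,\dots,V_m$ exactly $k$ times and filling the remaining coordinates with independent standard normal variables. Form $\X^{(2)}$ in the same way with $\varepsilon=0$. The correlations between repeated coordinates cancel in $\D$. Each row of $\D$ thus has at most $k$ nonzero entries, all equal to $\varepsilon$. Since $k\varepsilon^q\le s_0$, the pair lies in $\mathcal G_q(s_0)$.

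Let $P_\pi$ be the law of the data, and let $P_0$ be the law when $\varepsilon=0$ in both populations. A Gaussian integral shows that the likelihood ratio of one correlated pair against an independent pair has second moment $(1-\varepsilon^2)^{-1}$. Repeating a coordinate does not change the likelihood ratio, so
\begin{equation}\label{eq:chi}
E_0(dP_\pi/dP_0)^2=(1-\varepsilon^2)^{-mn}\le e^{2mn\varepsilon^2}\le p^{\beta h/2}.
\end{equation}

\noindent{\it Step 2: the permutation cannot be recovered.}
Let $A_{ij}$ be the average of $\hat\D$ over the $k\times k$ block whose rows are the copies of $U_i$ and whose columns are the copies of $V_j$. Let $\hat\pi(j)$ be the first index $i$ that maximizes $A_{ij}$, and let $F_\pi$ be the event that $\hat\pi(j)=\pi(j)$ for at least $h$ values of $j$. Any outcome belongs to $F_\pi$ for at most $\binom mh(m-h)!=m!/h!$ permutations $\pi$. By the Cauchy--Schwarz inequality, \eqref{eq:chi} and $h!\ge(h/e)^h$,
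\[
\frac1{m!}\sum_\pi P_\pi(F_\pi)\le\Big(\frac{p^{\beta h/2}}{m!}\sum_\pi P_0(F_\pi)\Big)^{1/2}
\le\Big(\frac{p^{\beta h/2}}{h!}\Big)^{1/2}\le\big(8e\,p^{-\beta/2}\big)^{h/2}\le\frac12 .
\]
Fix a permutation $\pi$ with $P_\pi(F_\pi)\le1/2$, and put $e_j^2=\sum_i(A_{ij}-\varepsilon1\{i=\pi(j)\})^2$. If $\hat\pi(j)\ne\pi(j)$, then $A_{\hat\pi(j),j}+(\varepsilon-A_{\pi(j),j})\ge\varepsilon$, so $e_j^2\ge\varepsilon^2/2$. Outside $F_\pi$ this happens for at least $m/2$ values of $j$. Hence
\begin{equation}\label{eq:e}
E_\pi\sum_je_j^2\ge m\varepsilon^2/8 .
\end{equation}

\noindent{\it Step 3: the three norms.}
Write $\HH=\hat\D-\D$. Let $u_i$ and $v_j$ be the indicator vectors of the copies of $U_i$ and of $V_j$, divided by $\sqrt k$. These vectors are orthonormal, and
\[
u_i^\top\HH v_j=k\big(A_{ij}-\varepsilon1\{i=\pi(j)\}\big).
\]
Bessel's inequality gives $\|\HH\|\ge ke_j$ for each $j$, and $\|\HH\|_F^2\ge k^2\sum_je_j^2$. Averaging the absolute column sums over the copies of $V_j$ gives
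\[
\|\HH\|_{\ell_1}\ge k\sum_i\big|A_{ij}-\varepsilon1\{i=\pi(j)\}\big|\ge ke_j .
\]
By \eqref{eq:e}, the spectral and $\ell_1$ risks are at least $k^2\varepsilon^2/8\ge\beta s_0^2\delta^{2-2q}/512$. The Frobenius risk is at least $mk^2\varepsilon^2/8\ge pk\varepsilon^2/32\ge\beta ps_0\delta^{2-q}/1024$.\quad$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pr:tau}.}
Let $\gamma\in\{1,2\}$ and $\tau>\sqrt{2\gamma}$. Choose $\sqrt{2\gamma}<a<b<\tau$ in the proof of Theorem \ref{th:upper}. Then \eqref{eq:entry} is unchanged, and \eqref{eq:w} holds with $\gamma$ in place of $3$. Thus $E\|\W\|_F^2\le Cp^{2-\gamma}/n$, which gives both Frobenius bounds.

The spectral norm of a matrix is at most that of any nonnegative matrix that dominates its entries in absolute value. The matrix with entries $\min(|d_{ij}|,\delta)$ is symmetric and has $\ell_1$ norm at most $s_0\delta^{1-q}$. So \eqref{eq:entry} gives $\|\hat\D^\ast-\D\|\le Cs_0\delta^{1-q}+\|\W\|_F$, and the choice $\gamma=2$ proves the spectral norm bound.\quad$\square$

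\medskip
\noindent{\bf Proof of Proposition \ref{pr:single}.}
Steps 1 and 2 of the proof of Theorem \ref{th:upper} apply with $t=1$ only, $z=\hat r_{ij1}$ and $d=r_{ij}$. In Step 3 the diagonal adds at most $\delta$ to each sum $\sum_j\min(|r_{ij}|,\delta)$, and at most $\delta^2$ to each sum $\sum_j\min(|r_{ij}|,\delta)^2$. Since $n^{-1}\le2\delta^2$, the stated bounds follow.\quad$\square$

\end{document}
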